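# DENSITY ESTIMATION AND THE LIMITS OF ADAPTIVE CONTROL FOR STABLE MARKOV PROCESSES UNDER THE AVERAGE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a class of disturbance laws must satisfy for every stable Markov control model to admit an average cost optimal adaptive policy. The models have Borel spaces and possibly unbounded costs, and they satisfy a drift condition and an optimality inequality. For observable disturbances and any class of densities with a bounded logarithmic moment, the best exponent of the regret in the hardest model is exactly the one given by density estimation in a weighted $L_1$ norm. When the weight is constant, uniformly optimal policies exist in all models if and only if the densities can be estimated uniformly. If the disturbances are not observed, the condition becomes total boundedness. For analytic classes of arbitrary laws and unobserved disturbances, optimal policies exist in all models if and only if the class is dominated.

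## 1. Introduction

We study controlled processes

$$x_{t+1}=F(x_t,a_t,\xi_t,\zeta_t),\qquad t=0,1,\dots,\tag{1}$$

with states $x_t$ and actions $a_t$ in Borel spaces. The function $F$ is known and only measurable. The disturbances $\xi_t$ are i.i.d. in $\mathbb R^k$, and their law is an unknown member of a given class. The $\zeta_t$ are independent and uniform on $[0,1]$, and represent any randomness whose law is known.

The usual approach is Mandl's principle of estimation and control [12]. Gordienko [7], Gordienko and Minjárez-Sosa [8] and Minjárez-Sosa [13] developed it for unknown densities. In [13], which is our starting point, an average optimal policy is constructed for unbounded costs. It is assumed there that the disturbances are observed, that they have a density, and that this density can be estimated at a polynomial rate in a strong norm. These hypotheses come from the method. We determine how far the problem itself requires them.

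Our statements concern all *admissible* models, that is, those satisfying the growth, drift and optimality conditions of Assumption 3.1. A particular model can of course be easier than the hardest one. Let $r_n$ be the minimax risk of estimating the density from $n$ observations, in the $L_1$ norm weighted by the growth envelope $\varphi$ of the models.

* For any class of densities with a bounded logarithmic moment (Assumption 3.3), estimation and control has regret $O(\sum_{t<n}r_t+\log n)$. In one admissible model, no policy has worst-case regret below $n\,r_{\lceil Cn\log n\rceil}/(C\log^2n)-C$ (Theorem 5.2).
* For $\varphi\equiv1$ and any class of densities, uniformly optimal policies exist in all admissible models if and only if $r_n\to0$ (Theorem 6.1). Policies that do not see the disturbances can achieve this if and only if the class is totally bounded (Theorem 7.3).
* If uniformity is not required, the disturbances need not be observed, and the existence of densities with respect to one measure is enough. For analytic classes and unobserved disturbances this is also necessary. It remains necessary with observation if the class is also closed under mixtures (Theorem 7.2).

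The main difference from earlier lower bounds is that the class is not specified. Wan, Sinclair, Shah and Wainwright [15] treat finitely many disturbance values in episodic problems, and Wang, Blanchet and Glynn [16] treat families with prescribed regularity. The closest statistical result is that of Yang [17], who showed under metric entropy conditions that classification is as hard as estimating the conditional probability. We assume no entropy, smoothness or convexity condition. Sufficient conditions for adaptation without observing disturbances are known for compact parameter sets [6] and for countable classes [14]. Devroye and Györfi [5] proved that arbitrary laws cannot be estimated in total variation, but this does not by itself rule out adaptive control.

The approach reverses that of [13]: we build estimators out of policies. A policy with small regret can tell where the density exceeds a given function. We put a logarithmic number of such questions and select them, at each point separately, by Horstein's probabilistic bisection [9]. The essential fact is that the resulting error is linear in the regret. The related reduction of Langford and Zadrozny [11] bounds a squared error, and so loses a square root. For classes with no moment bound we instead derive tests from policies, and then use these tests as the cost of a second model.

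Sections 2 and 3 describe the model and the assumptions, and Section 4 collects the tools. The three groups of results are proved in Sections 5, 6 and 7.

## 2. The control model

A model consists of Borel spaces $X$ and $A$, nonempty sets $A(x)\subset A$ with Borel graph $\mathbb K$, a measurable function $F$ as in (1), and a measurable cost $c:\mathbb K\to[0,\infty)$. Let $\mathbb F$ be the set of measurable selectors $f(x)\in A(x)$. For a disturbance law $\mu$, put

$$Q_\mu u(x,a):=\int_0^1\!\!\int u[F(x,a,s,z)]\,\mu(ds)\,dz .$$

A *policy* is a sequence of measurable maps

$$a_t=\pi_t(U,x_0,\xi_0,\dots,\xi_{t-1},x_t)\in A(x_t),$$

where $U$ is an independent source of randomization. It is *blind* if it does not use $\xi_0,\dots,\xi_{t-1}$. Its average cost is

$$J_\mu(\pi,x):=\limsup_{n\to\infty}\frac1nE^\pi_{x,\mu}\sum_{t<n}c(x_t,a_t).$$

In our models $j_\mu:=\inf_\pi J_\mu(\pi,x)$ does not depend on $x$. The *regret* is

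$$R_n(\pi,x,\mu):=E^\pi_{x,\mu}\sum_{t<n}c(x_t,a_t)-nj_\mu .$$

Let $\mathcal P$ be a class of laws. A policy is *AC-optimal on* $\mathcal P$ if $J_\mu(\pi,x)=j_\mu$ for all $\mu\in\mathcal P$ and $x\in X$. It is *uniformly AC-optimal* if

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal P}R_n(\pi,x,\mu)/n\le0,\qquad x\in X.$$

We identify densities with their laws, and write $\mu(\psi)=\int\psi\,d\mu$.

## 3. Assumptions

Fix a measurable function $\varphi:\mathbb R^k\to[1,\infty)$, and set $\|\mu\|:=\int\varphi\,d|\mu|$. All laws in $\mathcal P$ are supposed to have finite norm.

**Assumption 3.1.** There are a measurable $W:X\to[1,\infty)$ and a constant $H\ge1$ such that, for every $\mu\in\mathcal P$:

(a) $c(x,a)\le W(x)$ and $W[F(x,a,s,z)]\le H\varphi(s)W(x)$ for all arguments.

(b) $Q_\mu W(x,a)\le\beta W(x)+H$ on $\mathbb K$, where $\beta:=1-1/H$.

(c) The optimal average cost is a constant $j_\mu$. For each $\delta>0$ there are $f\in\mathbb F$ and a measurable $h$ with $|h|\le HW$ such that

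$$c(x,f(x))+Q_\mu h(x,f(x))\le j_\mu+\delta+h(x),\qquad x\in X.\tag{2}$$

Such a model is called *admissible*, and $f$ in (2) is a *$\delta$-selector for $\mu$*. If $H$ is allowed to depend on $\mu$, the model is *pointwise admissible*.

**Remark 3.2.** The models of [13] are pointwise admissible. Conditions (a) and (b) follow from Assumptions 3.1(a) and 3.3(b) and Lemma 4.1 there. Condition (c) follows from Lemma 4.3 and formulas (12), (13) and (15) there: take $h=\phi_\alpha+\eta W$, with $\alpha$ close to 1 and $\eta$ a suitable multiple of $1-\alpha$.

For a class $\mathcal D$ of densities, define

$$r_n:=\inf_{\hat\rho}\ \sup_{\rho\in\mathcal D}E_\rho\|\hat\rho-\rho\|.$$

The infimum is over all, possibly randomized, estimators based on $\xi_0,\dots,\xi_{n-1}$ with values in $L_1(\varphi\,ds)$. The sequence $r_n$ is nonincreasing. We fix a countable dense subset $\mathcal D'$ of $\mathcal D$. The next condition is used only for the lower bound in Section 5.

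**Assumption 3.3.** There are a positive probability density $g$ and constants $\kappa>0$ and $B\ge1$ such that

$$\int\varphi\rho\,\bigl[1+\log^+(\varphi\rho/g)\bigr]^\kappa\,ds\le B,\qquad\rho\in\mathcal D.$$

**Remark 3.4.** For $\varphi\equiv1$ it suffices that the Kullback–Leibler divergences of the $\rho\in\mathcal D$ from one density be bounded.

The class used in [13] also qualifies. There $\rho\le\bar\rho$, and $g_0:=\varphi^2\bar\rho^{\,1-2\varepsilon}$ is integrable. The smoothness condition of [13] bounds $\int\rho^{1+2\varepsilon}$, as one sees by comparing $\rho$ with its average over unit balls. Since $(\varphi\rho)^2\le g_0\rho^{1+2\varepsilon}$, any positive density exceeding a positive multiple of $g_0$ can serve as $g$.

## 4. Preliminary results

By Assumption 3.1(b), under any policy,

$$E[W(x_{t+i})\mid\text{the past up to time }t]\le\beta^iW(x_t)+H^2 .\tag{3}$$

**Lemma 4.1.** *Suppose that Assumption 3.1 holds. Let $\mu,\nu\in\mathcal P$, and let $f$ be a $\delta$-selector for $\nu$. Then*

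$$R_n(f,x,\mu)\le n\bigl(\delta+2H^4\|\mu-\nu\|\bigr)+H^3\bigl(3+\|\mu-\nu\|\bigr)W(x).$$

*Proof.* We have $|Q_\mu h-Q_\nu h|\le H^2\|\mu-\nu\|W$. Summing (2) along the process and using (3) gives

$$E^f_{x,\mu}\sum_{t<n}c(x_t,a_t)\le n\bigl(j_\nu+\delta+H^4\|\mu-\nu\|\bigr)+H^3\bigl(3+\|\mu-\nu\|\bigr)W(x).$$

Such an $f$ exists for every $\delta$, so $j_\mu\le j_\nu+H^4\|\mu-\nu\|$. The same holds with $\mu$ and $\nu$ interchanged, and the claim follows. ∎

The lower bounds use models built from statistical problems. A *problem of order $m$* is a Borel action space $A$ together with a measurable loss satisfying

$$0\le\ell(a,s_1,\dots,s_m)\le\varphi(s_m).$$

We suppose either that $\|\mu\|\le B$ on $\mathcal P$, or that $\ell\le1$, in which case we put $B=1$. Write

$$L_\mu(a):=\int\ell(a,\cdot)\,d\mu^{\otimes m},\qquad L^*_\mu:=\inf_aL_\mu(a),$$

$$e_n(\ell):=\inf_{\hat a}\ \sup_{\mu\in\mathcal P}E_\mu\bigl[L_\mu(\hat a)-L^*_\mu\bigr],$$

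where $\hat a$ ranges over randomized rules based on $n$ observations.

The associated model $\mathcal M_\ell$ has three kinds of states: an idle state $o$, records $(a,s_1,\dots,s_i)$ with $1\le i<m$, and terminal states $y\ge0$. It moves as follows.

* From a terminal state, and also whenever $\zeta_t\le1/2$, the next state is $o$.
* Otherwise $\xi_t$ is appended to the record. At $o$, a new record $(a_t,\xi_t)$ is opened.
* A record that reaches $m$ disturbances is replaced at once by the terminal state $y=\ell(a,s_1,\dots,s_m)$.

The cost is $y$ at a terminal state and zero elsewhere. Every transition leads to $o$ with probability at least $1/2$, so $\mathcal M_\ell$ satisfies Doeblin's condition uniformly in the actions and in the law.

**Lemma 4.2.** *The model $\mathcal M_\ell$ is admissible with $H=3B$. Moreover, $j_\mu=p2^{-m}L^*_\mu$, where $p\ge1/2$ depends only on $m$. For every policy $\pi$ and $n\ge1$,*

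$$R_{n+m}(\pi,o,\mu)\ge2^{-m}\sum_{t<n}E\bigl[1_{\{x_t=o\}}\bigl(L_\mu(a_t)-L^*_\mu\bigr)\bigr]-2B,\tag{4}$$

$$\sup_{\mu\in\mathcal P}R_{n+m}(\pi,o,\mu)\ge2^{-m-1}n\,e_n(\ell)-2B.\tag{5}$$

*Proof.* The event $\{x_t=o\}$ is determined by $x_0$ and the $\zeta$'s. By Doeblin's condition, its probability $p_t$ satisfies $|p_t-p|\le2^{-t}$ for a constant $p$, and $p_t\ge1/2$ for $t\ge1$. Also,

$$Ec(x_{t+m})=2^{-m}E\bigl[1_{\{x_t=o\}}L_\mu(a_t)\bigr].\tag{6}$$

This gives the formula for $j_\mu$. It also gives (4), because $2^{-m}(m+2)L_\mu^*\le2B$.

Take $W=1+c$. Conditions (a) and (b) of Assumption 3.1 are immediate. For (c), use a constant action $a$ with $L_\mu(a)\le L_\mu^*+\delta$, and put

$$h(x):=\sum_{t\ge0}\bigl[E_xc(x_t)-p2^{-m}L_\mu(a)\bigr].$$

Since $0\le Q_\mu c\le B$, Doeblin's condition bounds the absolute value of the term with index $t\ge1$ by $2^{1-t}B$. Hence $|h|\le3BW$, and (2) holds.

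For (5), define a rule as follows. Choose $t<n$ with probability proportional to $p_t$, and generate the $\zeta$'s conditionally on $x_t=o$. Simulate $\pi$ from $o$ with the observed disturbances, and output $a_t$. The excess loss of this rule is the sum in (4) divided by $\sum_{t<n}p_t\ge n/2$. ∎

We also need the following result on the bandit algorithm Exp3.

**Lemma 4.3** (see [1] and [3, Theorem 3.1]). *Suppose that in each of $N$ rounds one of $l\ge2$ arms is chosen, and only its loss is seen. The losses lie in $[0,1]$ and may depend on the choices in earlier rounds. There is a randomized algorithm whose expected total loss exceeds the expected total loss assigned to any fixed arm by at most $\sqrt{2Nl\log l}$.*

## 5. Adaptive control as a problem of density estimation

Let $\mathcal D$ be a class of densities. For each $n\ge1$ there is an estimator $\rho_n$ with values in $\mathcal D'$ and risk at most $2r_n+3/n$. To get one, take an estimator with risk at most $r_n+1/n$, and replace its value by a point of $\mathcal D'$ that is nearest to within $1/n$.

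**Definition 5.1.** The policy $\hat\pi$ uses any fixed selector at time 0. At times $2^i\le t<2^{i+1}$ it uses a $2^{-i}$-selector for $\rho_{2^i}$.

This is estimation and control in its simplest form. Our main result says that, over the admissible models, no method has a better exponent.

**Theorem 5.2.** (a) *Suppose that $\|\rho\|\le B$ on $\mathcal D$. In every admissible model,*

$$\sup_{\rho\in\mathcal D}R_n(\hat\pi,x,\rho)\le C\Bigl(\sum_{t<n}r_t+W(x)\log n\Bigr),\qquad n\ge2,$$

*where $C$ depends only on $H$ and $B$.*

(b) *Suppose that Assumption 3.3 holds. There is an admissible model $\mathcal M_\ell$ of order 1, with countably many actions, in which every policy satisfies*

$$\sup_{\rho\in\mathcal D}R_n(\pi,o,\rho)\ge\frac{n\,r_{\lceil Cn\log n\rceil}}{C\log^2n}-C,\qquad n\ge2,$$

*where $C$ depends only on $B$ and $\kappa$.*

Since $r_n$ is nonincreasing, the theorem has the following consequence.

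**Corollary 5.3.** *Suppose that Assumption 3.3 holds, and let $0<\gamma\le1$. The following are equivalent:*

(i) $r_n\le n^{-\gamma+o(1)}$.

(ii) *Every admissible model has a policy with $\sup_\rho R_n(\pi,x,\rho)\le n^{1-\gamma+o(1)}$ for each $x$.*

For example, let $\varphi\equiv1$, and let $\mathcal D$ consist of the decreasing densities on $[0,1]$ bounded by a sufficiently large constant. Then $r_n$ has order $n^{-1/3}$ [2], so the regret in the hardest model is $n^{2/3}$ up to logarithms.

The proof of (b) rests on two lemmas. The first concerns the search for a number $u\ge0$ with unreliable answers. A threshold $v$ is proposed, and the answer is "$+$" ($u$ is above $v$) or "$-$" ($u$ is below $v$). The *penalty* of the answer is $(v-u)^+$ in the first case and $(u-v)^+$ in the second.

**Lemma 5.4.** *Let $M,n\ge1$, and let $T\ge25\log(8n\log(1+M))$ be an integer. There is a procedure that proposes thresholds $v_1,\dots,v_T\in[0,M]$, each depending on the earlier answers, and then returns a number $\hat u\in[0,M]$. For every $u\ge0$ and every sequence of answers, with penalties $d_1,\dots,d_T$,*

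$$|\hat u-u|\le\frac{20}T\sum_{t=1}^Td_t+\frac{1+u}n+(u-M)^+ .\tag{7}$$

*Proof.* Start with the measure $w_1(dv)=dv/(1+v)$ on $[0,M]$, and let $v_t$ be the median of $w_t$. After the answer "$+$", halve the measure below $v_t$. After "$-$", halve it above $v_t$. This defines $w_{t+1}$. Let $\hat u$ be a median of $v_1,\dots,v_T$.

Replacing $u$ by $\min(u,M)$ increases no penalty, so we may assume $u\le M$. We may also assume that $\Delta:=|\hat u-u|>(1+u)/n$.

Suppose first that $\hat u>u$. Put

$$I:=[u+\Delta/2,\hat u],\qquad I':=[\hat u,M],\qquad q_t:=w_t(I')/w_t(I).$$

Then $w_1(I)\ge\Delta/[2(1+u+\Delta)]\ge1/(4n)$, so $q_1\le4n\log(1+M)$. The ratio changes in one of four ways.

* An answer "$+$" with $v_t\le u+\Delta/2$ leaves it unchanged.
* An answer "$+$" with $v_t>u+\Delta/2$ at most doubles it. Let $P$ be the number of these answers. Each has penalty at least $\Delta/2$.
* An answer "$-$" with $v_t<\hat u$ halves the measure of $I'$, and so does not increase the ratio.
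* An answer "$-$" with $v_t\ge\hat u$ multiplies it by at most $3/4$. Indeed, $I$ is untouched, and at least half of the measure of $I'$ lies above the median $v_t$.

There are at least $T/2$ rounds with $v_t\ge\hat u$, and $q_t\ge1$ in each of them. At the last such round we obtain

$$1\le4n\log(1+M)\cdot2^P(3/4)^{T/2-1-P}.$$

Since $\log(8/3)<1$ and $\frac12\log(4/3)>0.14$, it follows that

$$P\ge0.14\,T-\log(8n\log(1+M))\ge T/10 .$$

Thus $\sum_td_t\ge T\Delta/20$, which gives (7).

If $\hat u<u$, take $I=[\hat u,u-\Delta/2]$ and $I'=[0,\hat u]$. Now $w_1(I)\ge1/(2n)$, and the same argument applies with the directions reversed. ∎

Let $e_n^*$ be the supremum of $e_n(\ell)$ over all problems of order 1 with countably many actions.

**Lemma 5.5.** *Under Assumption 3.3 there is a constant $C_1$, depending only on $\kappa$, such that*

$$r_{\lceil C_1n\log n\rceil}\le60B\,e_n^*+3B/n,\qquad n\ge2.$$

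*Proof.* Put $u_\rho:=\varphi\rho/g$ and $M:=\exp(n^{1/\kappa})$. Assumption 3.3 gives

$$\int u_\rho g\le B,\qquad\int(u_\rho-M)^+g\le B/n .\tag{8}$$

Let $T$ be the least integer allowed in Lemma 5.4. Then $T\le C_1\log n$.

Fix a countable algebra that generates the Borel sets of $\mathbb R^k$. To each measurable $v:\mathbb R^k\to[0,M]$ we attach a problem. Its actions are the sets $G$ in the algebra with $\int_Gvg\le2B$, and its loss is

$$\ell_v(G,s):=\frac1{3B}\Bigl[\varphi(s)1_{\{s\notin G\}}+\int_Gvg\Bigr]\le\varphi(s).$$

Read $G$ as the answer "$+$" at the points of $G$ and "$-$" elsewhere. Let $d(s)$ be the penalty of this answer for the number $u_\rho(s)$ and the threshold $v(s)$. Then

$$3B\,L_\rho(G)=\int\min(u_\rho,v)\,g+\int d(s)g(s)\,ds .$$

The set $\{u_\rho>v\}$ has zero penalty, and the integral of $vg$ over it is at most $B$. It can therefore be approximated by actions, with respect to the finite measure $(u_\rho+v)g\,ds$. Hence

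$$\int d(s)g(s)\,ds=3B\,\bigl[L_\rho(G)-L_\rho^*\bigr].\tag{9}$$

Now divide $Tn$ observations into $T$ groups of size $n$, and run Lemma 5.4 at all points $s$ simultaneously. In round $t$, the earlier answers determine a threshold function $v_t(s)$. Apply to the $t$th group a rule for $\ell_{v_t}$ with excess loss at most $e_n^*+\eta$, where $\eta>0$. The resulting set $G_t$ supplies the answers. Only countably many threshold functions can occur, so the construction is measurable.

The $t$th group is independent of $v_t$. By (9),

$$E\int d_t(s)g(s)\,ds\le3B(e_n^*+\eta).$$

Set $\hat\rho:=\hat ug/\varphi$. Integrating (7) against $g$ and using (8), we get

$$E\|\hat\rho-\rho\|=E\int|\hat u-u_\rho|\,g\le60B(e_n^*+\eta)+(1+2B)/n .$$

Let $\eta\downarrow0$. ∎

*Proof of Theorem 5.2.* (a) Condition on the past at time $2^i$, and apply Lemma 4.1 and (3). The regret over $[2^i,2^{i+1})$, or over any initial part of this interval, is at most

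$$1+2H^4\bigl(2^{i+1}r_{2^i}+3\bigr)+H^3(3+2B)\bigl(W(x)+H^2\bigr).$$

We have $r_1\le r_0$, and $2^ir_{2^i}\le2\sum_{2^{i-1}\le t<2^i}r_t$ for $i\ge1$. Sum over the $i$ with $2^i<n$, and add the cost at time 0.

(b) For each $i\ge1$, choose a problem $\ell_i$ of order 1 with a countable action set $A_i$ and $e_{2^i}(\ell_i)\ge e^*_{2^i}/2$. Fix a default action in each $A_i$. Let $A$ be the countable set of sequences $a=(a^i)$, $a^i\in A_i$, in which all but finitely many terms are defaults. Put

$$\ell(a,s):=\sum_{i\ge1}\frac{\ell_i(a^i,s)}{i(i+1)}\le\varphi(s).$$

The expected losses of the $\ell_i$ are bounded by $B$. So the excess loss for $\ell$ is the corresponding weighted sum of the excess losses for the $\ell_i$. For $2^{i-1}<n\le2^i$ this yields

$$e_{n-1}(\ell)\ge e_{2^i}(\ell)\ge\frac{e^*_{2^i}}{2i(i+1)} .$$

By Lemma 5.5,

$$e^*_{2^i}\ge\frac{r_{\lceil4C_1n\log n\rceil}}{60B}-\frac1{20n}.$$

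Now apply (5) with $m=1$ and with $n-1$ in place of $n$. ∎

## 6. Arbitrary classes of densities

Assumption 3.3 excludes, for instance, the class of all normal densities. For bounded envelopes, the qualitative equivalence holds without it.

**Theorem 6.1.** *Let $\varphi\equiv1$, and let $\mathcal D$ be any class of densities. Every admissible model has a uniformly AC-optimal policy if and only if $r_n\to0$. For the necessity it is enough to consider the models $\mathcal M_\ell$ with countably many actions.*

We first show that good policies provide tests. Below, laws are regarded as measures on the compact space $\widehat{\mathbb R}^k=\mathbb R^k\cup\{\infty\}$.

**Lemma 6.2.** *Let $\varphi\equiv1$. Suppose that $e_n(\ell)\to0$ for every problem of order 1 with countably many actions. Then for each $\varepsilon>0$ there is an $m$ such that*

$$\Bigl\|\int\rho^{\otimes m}\,w(d\rho)-\nu^{\otimes m}\Bigr\|_{L_1}>\frac1m$$

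*for every $\nu\in\mathcal D$ and every finitely supported probability $w$ on $\{\rho\in\mathcal D:\|\rho-\nu\|\ge\varepsilon\}$.*

*Proof.* Otherwise, for every $m\ge2$ there are $\nu_m$ and $w_m$ for which this distance is at most $1/m$. Restrict $m$ to a subsequence along which $\nu_m$ converges weakly on $\widehat{\mathbb R}^k$, say to $\nu_\infty$.

Let $|\psi|\le1$. Integrating $(\psi(s_1)-\nu_m(\psi))(\psi(s_2)-\nu_m(\psi))$ against the two measures gives

$$\int\bigl(\rho(\psi)-\nu_m(\psi)\bigr)^2\,w_m(d\rho)\le4/m .\tag{10}$$

We construct indices $m_1<m_2<\cdots$ and finite sets $\Psi_1,\Psi_2,\dots$ of continuous functions bounded by 1. Suppose that the first $i-1$ of each have been chosen. Let $\Gamma_m$ be the convex hull of

$$\nu_{m_1},\dots,\nu_{m_{i-1}},\ \nu_m,\ \nu_\infty .$$

It has an $\varepsilon/8$-net with at most $N_i$ points, where $N_i$ does not depend on $m$.

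Suppose that $\rho$ is in the support of $w_m$ and within $\varepsilon/4$ of $\Gamma_m$. Then it is within $3\varepsilon/8$ of a net point $\lambda$, and so $\|\lambda-\nu_m\|\ge5\varepsilon/8$. Take $|\psi_\lambda|\le1$ with $(\lambda-\nu_m)(\psi_\lambda)=\|\lambda-\nu_m\|$. Then $(\rho-\nu_m)(\psi_\lambda)\ge\varepsilon/4$. By (10), all such $\rho$ together have $w_m$-mass at most $64N_i/(m\varepsilon^2)$.

Choose $m_i$ so large that this mass is at most $1/2$, and that

$$|\nu_{m_i}(\psi)-\nu_\infty(\psi)|\le\varepsilon/8,\qquad\psi\in\Psi_1\cup\dots\cup\Psi_{i-1}.$$

For each remaining $\rho$ in the support of $w_{m_i}$, the closed $\varepsilon/4$-ball about $\rho$ and the set $\Gamma_{m_i}$ are disjoint, convex and weak* compact. Separating them gives a continuous $\psi_\rho$ with $|\psi_\rho|\le1$ and

$$\rho(\psi_\rho)\ge\lambda(\psi_\rho)+\varepsilon/4,\qquad\lambda\in\Gamma_{m_i}.$$

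Let $\Psi_i$ consist of these functions. This completes the construction.

Put $b(\psi):=\sup_i\nu_{m_i}(\psi)$. By construction, $\rho(\psi_\rho)-b(\psi_\rho)\ge\varepsilon/8$. Consider the problem with actions $\psi\in\{0\}\cup\bigcup_i\Psi_i$ and payoff $\psi(s)-b(\psi)$, that is, with loss $[2-\psi(s)+b(\psi)]/4$.

The optimal payoff, averaged over $w_{m_i}$, is at least $\varepsilon/16$. On the other hand, take any rule based on $m_i-1$ observations. Its payoff is a randomized function of $m_i$ observations, bounded by 2, and has nonpositive mean under $\nu_{m_i}^{\otimes m_i}$. Its mean under the mixture is therefore at most $2/m_i$. Thus

$$e_{m_i-1}(\ell)\ge\frac{\varepsilon}{64}-\frac1{2m_i},$$

which contradicts the hypothesis. ∎

*Proof of Theorem 6.1.* Sufficiency follows from Theorem 5.2(a).

Conversely, (5) shows that $e_n(\ell)\to0$ for every problem with countably many actions, whatever its order. Fix $\varepsilon>0$, and take $m$ from Lemma 6.2. We now use the classical duality between tests and mixtures [10]. By the Hahn–Banach theorem in $L_1(\mathbb R^{km})$, for each $\nu\in\mathcal D'$ there is a measurable $\tau_\nu$ with $|\tau_\nu|\le1$ such that

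$$(\rho^{\otimes m}-\nu^{\otimes m})(\tau_\nu)\ge1/m\quad\text{whenever }\rho\in\mathcal D,\ \|\rho-\nu\|\ge\varepsilon .$$

Consider the problem of order $m$ with action set $\mathcal D'$ and loss

$$\ell(\nu,\cdot):=\bigl[2+\tau_\nu-\nu^{\otimes m}(\tau_\nu)\bigr]/4 .$$

We have $L_\rho(\nu)\le1/2+m\|\rho-\nu\|/4$, so $L^*_\rho\le1/2$. If $\|\rho-\nu\|\ge\varepsilon$, then $L_\rho(\nu)\ge1/2+1/(4m)$.

A rule for this problem is itself an estimator. By Markov's inequality,

$$r_n\le\varepsilon+8m\,e_n(\ell).$$

Let $n\to\infty$, and then $\varepsilon\downarrow0$. ∎

## 7. Adaptive policy without observation of the disturbances

A class $\mathcal P$ is *dominated* if all its members are absolutely continuous with respect to one $\sigma$-finite measure. It is then separable in the norm $\|\cdot\|$.

Suppose that $\mathcal P$ is dominated and that the model is pointwise admissible. For each integer $H$, let $\mathcal P_H$ consist of the laws for which Assumption 3.1 holds with that constant, and choose a countable dense subset of $\mathcal P_H$. For each law so chosen and each positive integer $n$, take a $1/n$-selector corresponding to the constant $H$. List all these selectors as $f_1,f_2,\dots$

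**Definition 7.1.** The blind policy $\tilde\pi$ proceeds in stages $l=2,3,\dots$ Stage $l$ consists of $l^4$ blocks of $l$ steps. In each block one of $f_1,\dots,f_l$ is used, chosen by the algorithm of Lemma 4.3, which is restarted at each stage. The loss reported to the algorithm is $\min(Y,l)/l$, where $Y$ is the mean cost over the block.

Call $\mathcal P$ *analytic* if it is a continuous image of a Polish space, for the weak topology on laws. This includes all Borel classes. Call it *closed under mixtures* if it contains the barycenter of every probability concentrated on a weakly compact subset of $\mathcal P$.

**Theorem 7.2.** (a) *If $\mathcal P$ is dominated, then in every pointwise admissible model the blind policy $\tilde\pi$ is AC-optimal on $\mathcal P$.*

(b) *If $\mathcal P$ is analytic and not dominated, there is an admissible model in which no blind policy is AC-optimal on $\mathcal P$.*

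(c) *If $\mathcal P$ is analytic, not dominated, and closed under mixtures, there is an admissible model in which no policy at all is AC-optimal on $\mathcal P$.*

*The models in* (b) *and* (c) *have three states and a compact action space, and satisfy Doeblin's condition.*

By Remark 3.2, part (a) gives an optimal adaptive policy for the models of [13] without observing the disturbances.

**Theorem 7.3.** *Let $\varphi\equiv1$, and let $\mathcal P$ be any class of laws. Every admissible model has a blind uniformly AC-optimal policy if and only if $\mathcal P$ is totally bounded in total variation.*

The normal laws with variance 1 and arbitrary mean have $r_n\to0$, but they are not totally bounded. Thus, for densities, observing the disturbances can be essential for uniform optimality, although it is not needed for optimality.

Parts (b) and (c) of Theorem 7.2 depend on the next lemma. It is related to the perfect set theorem of Burgess and Mauldin [4] for mutually singular measures, but here the laws need not be mutually singular.

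**Lemma 7.4.** *Let $\mathcal P$ be analytic and not dominated, and put $\Theta:=\{0,1\}^{\mathbb N}$. There are a number $\varepsilon>0$, a continuous map $\theta\mapsto\mu_\theta$ from $\Theta$ to $\mathcal P$, and a compact set $S\subset\mathbb R^k$ with a continuous map onto $\Theta$, whose fibres $S_\theta$ satisfy*

$$\mu_\theta(S_\theta)\ge\varepsilon,\qquad\mu_\theta(S\setminus S_\theta)=0 .\tag{11}$$

*Proof.* By transfinite induction, choose $\mu_\alpha\in\mathcal P$ for each countable ordinal $\alpha$, so that $\mu_\alpha$ has a nonzero part $\sigma_\alpha$ singular to all the earlier laws. This is possible because $\mathcal P$ is not dominated. The $\sigma_\alpha$ are mutually singular.

Let $b(\alpha,\alpha')$ be the mass of the part of $\mu_\alpha$ that is absolutely continuous with respect to $\sigma_{\alpha'}$. Then

$$\sum_{\alpha'}b(\alpha,\alpha')\le1 .\tag{12}$$

Write $\mathcal P=\chi(Z)$, with $Z$ a complete separable metric space and $\chi$ continuous, and choose $z_\alpha$ with $\chi(z_\alpha)=\mu_\alpha$. There are $\varepsilon>0$, an open ball $O_\emptyset$ and an uncountable set $I_\emptyset$ such that $\sigma_\alpha(O_\emptyset)>\varepsilon$ for $\alpha\in I_\emptyset$.

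For each binary word $v$ of length $n\ge1$, with parent $v^-$, we construct an uncountable set $I_v\subset I_{v^-}$ and an open set $O_v$ with $\overline{O_v}\subset O_{v^-}$. At each level we require the following.

(i) The $I_v$ are pairwise disjoint, and so are the $\overline{O_v}$.

(ii) The set $\{z_\alpha:\alpha\in I_v\}$ has diameter at most $2^{-n}$.

(iii) For $\alpha\in I_v$ and $v'\ne v$, we have $\sigma_\alpha(O_v)>\varepsilon$ and $\mu_\alpha(\overline{O_{v'}})<4^{-n}$.

Given the previous level, split each of its index sets into two uncountable parts, and denote these parts by $I'_v$. After deleting countably many indices, we may suppose that for $\alpha\in I'_v$ every neighbourhood of $(z_\alpha,\sigma_\alpha)$ contains $(z_{\alpha'},\sigma_{\alpha'})$ for uncountably many $\alpha'\in I'_v$. Here finite measures carry the weak topology, which is separable and metrizable.

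By (12), for each $\alpha$ at most $4^n$ indices $\alpha'$ satisfy $b(\alpha,\alpha')\ge4^{-n}$. Draw representatives $\alpha_v$ independently and uniformly from sufficiently large finite subsets of the $I'_v$. With positive probability,

$$b(\alpha_v,\alpha_{v'})<4^{-n}\quad\text{for all }v\ne v' .$$

Fix such representatives. By singularity and inner regularity, there are disjoint compact sets $C_v\subset O_{v^-}$ with $\sigma_{\alpha_v}(C_v)>\varepsilon$ and $\mu_{\alpha_v}(C_{v'})<4^{-n}$ for $v'\ne v$.

Let $O_v$ be a sufficiently small open neighbourhood of $C_v$. Then the closures are disjoint, and (iii) holds for $\alpha_v$. The conditions in (iii) are open in $(z_\alpha,\sigma_\alpha)$. We may therefore take for $I_v$ those $\alpha\in I'_v$ for which this pair is close enough to $(z_{\alpha_v},\sigma_{\alpha_v})$.

Finally, write $\theta|n$ for the first $n$ digits of $\theta$, and set

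$$\mu_\theta:=\chi\bigl(\lim_nz_{\alpha_{\theta|n}}\bigr),\qquad S_\theta:=\bigcap_n\overline{O_{\theta|n}},\qquad S:=\bigcup_\theta S_\theta .$$

Compactness and continuity follow from the nesting, (i) and (ii). By the portmanteau theorem, $\mu_\theta(\overline{O_{\theta|n}})\ge\varepsilon$, and $\mu_\theta(O_v)\le4^{-n}$ for each other word $v$ of length $n$. The first inequality gives $\mu_\theta(S_\theta)\ge\varepsilon$. The second gives $\mu_\theta(S\setminus\overline{O_{\theta|n}})\le2^{-n}$. These sets increase to $S\setminus S_\theta$, which proves (11). ∎

*Proof of Theorem 7.2.* (a) Fix $\mu\in\mathcal P_H$, $x\in X$ and $\delta>0$. By Lemma 4.1 there is an index $i$ such that

$$R_l(f_i,y,\mu)\le l\delta+4H^3W(y),\qquad y\in X,\ l\ge1 .\tag{13}$$

We first check that the variables $W(x_t)$ are uniformly integrable. For $t\ge n$ we have $W(x_t)\le W(x_{t-n})\Phi$, where $\Phi:=\prod_{t'=t-n}^{t-1}H\varphi(\xi_{t'})$. The variable $\Phi$ is integrable, and its law does not depend on $t$. Splitting according to whether $W(x_{t-n})\le b$, and using (3), we find

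$$E(W(x_t)-l)^+\le E(b\Phi-l)^++\bigl(\beta^n+H^2/b\bigr)\bigl(W(x)+H^2\bigr).$$

Choose $n$, then $b$, then $l$ large. The finitely many $W(x_t)$ with $t<n$ are integrable, so

$$\eta_l:=\sup_tE(W(x_t)-l)^+\to0 .$$

Consider a stage $l\ge i$. In each block, assign to every arm the loss it would produce from the actual initial state of the block, with the actual $\xi$'s and $\zeta$'s. Conditionally on the whole noise sequence, these losses depend only on the earlier choices, so Lemma 4.3 applies. Combining it with (13) and (3), we see that the expected cost per step in stage $l$ is at most

$$j_\mu+\delta+\frac{4H^3(W(x)+H^2)}l+\sqrt{\frac{2\log l}l}+\eta_l .\tag{14}$$

The length $l^5$ of stage $l$ is negligible compared with the total length of the earlier stages. Hence $J_\mu(\tilde\pi,x)\le j_\mu+\delta$, and $\delta$ is arbitrary.

(b) Use Lemma 7.4, and take the model $\mathcal M_\ell$ of order 1 with $A=\Theta$ and $\ell(a,s)=1_{\{s\notin S_a\}}$. Only the states $o$, 0 and 1 are needed. By (11), $j_{\mu_\theta}\le p(1-\varepsilon)/2$.

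Run a given blind policy from $o$ in the fictitious model whose loss is always 1. The laws of its successive actions have only countably many atoms in all. Choose a $\theta$ that is none of them. Under $\mu_\theta$, every action $a\ne\theta$ gives loss 1 almost surely. By induction on $t$, the true run coincides almost surely with the fictitious one. Thus

$$J_{\mu_\theta}(\pi,o)=p/2>j_{\mu_\theta}.$$

(c) Let $A$ be the compact space of all maps from finite binary words to $\{0,1\}$. For $a\in A$, put

$$\Theta_a:=\{\theta:\theta_{2i}=a(\theta_1,\theta_3,\dots,\theta_{2i-1})\text{ for all }i\ge1\}.$$

Set $\ell(a,s)=0$ if $s\in S_\theta$ for some $\theta\in\Theta_a$, and $\ell(a,s)=1$ otherwise. The zero set of $\ell$ is compact, so $\ell$ is measurable.

Let $\lambda_a$ be the law on $\Theta_a$ under which the odd digits are independent fair bits. Then $\mu^a:=\int\mu_\theta\,\lambda_a(d\theta)$ belongs to $\mathcal P$. By (11), its optimal average cost in $\mathcal M_\ell$ is at most $p(1-\varepsilon)/2$.

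Draw $a^*\in A$ with independent fair coordinates. Given $a^*$, generate each $\xi_t$ by drawing $\theta^t$ from $\lambda_{a^*}$, and then $\xi_t$ from $\mu_{\theta^t}$. Fix any policy. By (11), almost surely $\ell(a_t,\xi_t)=0$ only if $\theta^t\in\Theta_{a_t}$.

Condition on $U$, on the history up to time $t$, on $\theta^0,\dots,\theta^{t-1}$, and on the odd digits of $\theta^t$. This fixes $a_t$. Almost surely, the sequence of odd digits of $\theta^t$ differs from that of each earlier $\theta^i$. Consequently, all but finitely many even digits of $\theta^t$ are values of $a^*$ at words not met before, and they are conditionally independent fair bits. The probability that they all agree with the values prescribed by $a_t$ is zero.

By Fubini's theorem, there is an $a^*$ such that under $\mu^{a^*}$ all the losses equal 1 almost surely. For this law the average cost is $p/2$, which is not optimal. ∎

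*Proof of Theorem 7.3.* Suppose that $\mathcal P$ is totally bounded, and hence dominated. In an admissible model, for each $\delta$, finitely many indices $i$ suffice to give (13) for all $\mu\in\mathcal P$. Since $\Phi=H^n$ is now constant, $\eta_l\to0$ uniformly in $\mu$. So (14) holds uniformly, and $\tilde\pi$ is uniformly AC-optimal.

Now suppose that $\mathcal P$ is not totally bounded. Then there are $\varepsilon>0$ and laws $\mu_i\in\mathcal P$ converging weakly on $\widehat{\mathbb R}^k$ to some $\lambda$, such that $d_i:=\mu_i-\lambda$ has norm at least $\varepsilon$.

For each finite-dimensional space $V$ of signed measures,

$$\liminf_i\operatorname{dist}(d_i,V)\ge\varepsilon/2 .$$

Indeed, suppose that $v_i\in V$ and $\|d_i-v_i\|\to b$ along a subsequence. We may assume that $v_i\to v$ in norm. Lower semicontinuity of the norm gives $\|v\|\le b$, and so $\varepsilon\le2b$.

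We now pass to a subsequence inductively. At step $i$, the Hahn–Banach theorem gives a continuous $\psi_i$, bounded by 1, which is annihilated by the previously selected measures. We then take all later terms so far out that they are small on $\psi_i$. After relabelling,

$$d_i(\psi_i)\ge\varepsilon/3,\qquad|d_i(\psi_a)|\le2^{-i}\quad(a\ne i).$$

Take $A=\mathbb N$ and $\ell(a,s):=[2-\psi_a(s)+\lambda(\psi_a)]/4$. Modify $\mathcal M_\ell$ so that the terminal state is 1 if $2\zeta_t-1\le\ell(a_t,\xi_t)$, and 0 otherwise. Formula (6), and with it Lemma 4.2, is unchanged. Under $\mu_i$, every action $a\ne i$ satisfies

$$|L_{\mu_i}(a)-1/2|\le2^{-i},\qquad L_{\mu_i}(a)-L^*_{\mu_i}\ge\varepsilon/12-2^{-i}.$$

Fix a blind policy and a horizon $n$. Compare the true run from $o$ with a fictitious one in which the terminal states are fair bits. In the fictitious run, the probabilities of using action $i$ before time $n$ have sum at most $n$, and so tend to zero as $i\to\infty$. Until action $i$ is used, the two runs can be coupled with a total failure probability of at most $n2^{-i}$.

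Therefore, under $\mu_i$ too, the probability of using action $i$ before time $n$ tends to zero. Now (4) gives

$$\sup_iR_{n+1}(\pi,o,\mu_i)\ge n\varepsilon/48-2 ,$$

and the policy is not uniformly AC-optimal. ∎

**Comments.** Under Assumption 3.3, a better estimator is the only way to improve the regret exponent over all admissible models. The policies above use selectors for known laws, and we have not considered the cost of computing them.

Three questions are not settled here. We do not know whether the logarithms in Theorem 5.2(b) can be removed, or whether Corollary 5.3 holds without any moment condition. Nor have we characterized the classes that admit AC-optimal policies, without uniformity, when the disturbances are observed. Theorem 7.2 decides that question for dominated classes and for analytic classes closed under mixtures.
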